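# Causal learning without invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant mechanisms identify a causal graph from a few environments when each mechanism is invertible in its noise. We determine how many environments are needed when invertibility is dropped, for real analytic mechanisms and generic noise densities. If the mechanisms are at most $k$-to-one, the answer is exactly $k$ auxiliary environments, for any number of variables. If they are proper functions of a real noise with finitely many turning points, the answer is exactly two, however many turning points there are. In the second case, barring redundant noise, the same data identify the mechanisms and all counterfactual distributions, although the noise cannot be recovered from the observations. No faithfulness assumption is used.

## 1 Introduction

One distribution does not determine the direction of a causal relation. Several distributions can, if they share their mechanisms and differ only in the laws of the noise. Montagna and Locatello (2026) prove that a base environment and two auxiliary ones identify the graph and the counterfactuals of a nonlinear structural causal model (SCM), under faithfulness and variability conditions. Like Jalaldoust et al. (2025) and Montagna (2025), they assume that the noise can be computed from the observed variables.

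This forces each effect to be monotone in its noise. It fails whenever an unobserved factor has an optimal level, as soil acidity has for crop yield. It also fails for some of the networks in the experiments of Montagna and Locatello, as they point out. We therefore ask: **how many environments does non-invertibility cost?**

### 1.1 Summary of contributions

Call a mechanism *folded* if, as a function of a real noise, it is proper and has finitely many critical points. The positive results below hold for every analytic mechanism of the stated type and for generic noise densities.

> **Theorem 1 (informal).** Among models with at most $k$-to-one mechanisms, $k$ auxiliary environments identify the causal graph. Among folded models, two do.

> **Theorem 2 and Corollary 1 (informal).** Among folded models without redundant noise, two auxiliary environments identify the mechanisms, up to reparametrizing each noise. They therefore identify all counterfactual distributions.

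> **Theorem 3 (informal).** None of these numbers can be lowered. For the mechanisms, this remains true when the graph is known.

## 2 Preliminaries

A *model* consists of a directed acyclic graph $\mathcal G$ on $\{1,\dots,d\}$ and equations

$$X_i:=F_i(\mathbf X_{\mathrm{PA}_i},S_i).$$

Here $S_i$ takes values in an open set $\mathcal S_i\subseteq\mathbb R$, and $F_i:\mathbb R^{\mathrm{PA}_i}\times\mathcal S_i\to\mathbb R$ is real analytic.

There is a base environment $e=0$, and there are $m$ auxiliary environments $e=1,\dots,m$. They all share the $F_i$. In environment $e$ the $S_i$ are independent, with positive analytic densities $q_i^e$ on $\mathcal S_i$.

All models are *causally minimal*: for each $j\in\mathrm{PA}_i$, the variables $X_i$ and $X_j$ are dependent given $\mathbf X_{\mathrm{PA}_i\setminus j}$ in some environment.

**Definition 1 (Model classes).** Each condition below is required for all $i$ and all parent values $z$ in a dense open set.

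- A model is *$k$-to-one* if $F_i(z,\cdot)$ takes no value more than $k$ times.
- A model is *folded* if $\mathcal S_i=\mathbb R$, the number of critical points of $F_i(z,\cdot)$ is bounded in $z$, and $|F_i(z,s)|\to\infty$ as $|s|\to\infty$.

Every folded model is $k$-to-one for some $k$. Any polynomial that involves $s$ is a folded mechanism. So is a residual tanh network whose skip path carries the noise, since o-minimality bounds the number of critical points (Wilkie, 1996). The $k$-to-one class also allows a disconnected $\mathcal S_i$, that is, a hidden switch between regimes.

### 2.1 Branches and rival models

Let $\nu_i(z,y)$ count the *simple* solutions $s$ of $F_i(z,s)=y$, meaning those with $\partial_sF_i\ne0$. Put

$$O=\{\mathbf x:\ \nu_i(\mathbf x_{\mathrm{PA}_i},x_i)\ge1\text{ for all }i\}.$$

Let $D$ be the set of $\mathbf x$ near which all these counts are constant. Points of $O\cap D$ are called *regular*.

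By Lemma 1 in the appendix, $O$ is open and $D$ is open and dense. Near a regular point, the solutions at node $i$ form a finite family $B_i$ of analytic functions $u(\mathbf x_{\mathrm{PA}_i},x_i)$, the *branches*. The density there is

$$p^e(\mathbf x)=\prod_ip_i^e,\qquad p_i^e=\sum_{u\in B_i}q_i^e(u)\,|\partial_iu|. \tag{1}$$

**Definition 2 (Rival).** A *rival* of a model is a model with the same law of $\mathbf X$ in every environment. Its ingredients carry a tilde.

> **Problem definition.** For each class, find the least $m$ such that, for every choice of mechanisms and generic noise, all rivals in the class have the true graph. Do the same for the mechanisms of folded models.

## 3 Theory of identifiability of non-invertible causal models

### 3.1 Learning the graph from multiple environments

Call a regular point $\mathbf x$ *$N$-free* if the numbers

$$(q_i^e)^{(r)}(u(\mathbf x)),\qquad 1\le i\le d,\quad u\in B_i,\quad 0\le e\le m,\quad 0\le r\le N,$$

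are algebraically independent over the countable field generated by the Taylor coefficients of the branches at $\mathbf x$.

**Assumption 1 (Sufficient variability of order $N$).** The $N$-free points are dense in $O$.

**Comparison with assumptions in the literature.** Assumption 1 is imposed on the true model only. It replaces both the variability and the faithfulness conditions of Montagna and Locatello, and it excludes no mechanism. For any fixed mechanisms, Appendix D shows that it is generic in two senses.

- It holds for Lebesgue-almost all densities $q_i^e\propto\exp(P_i^e)$, where the $P_i^e$ are polynomials of a large enough fixed even degree.
- It holds for a residual set of densities $q_i^e\propto\bar q_i\exp(\theta_i^e)$. Here the $\bar q_i$ are any positive analytic reference densities. The $\theta_i^e$ lie in the Banach space $H$ of bounded holomorphic functions on $\{|\operatorname{Im}s|<1\}$ that are real on $\mathbb R$, with the supremum norm.

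**Example 1 (Idea of the proof).** With one branch, the factor $|\partial_iu|$ in (1) cancels from likelihood ratios. The score-ratio criterion of Montagna and Locatello rests on this cancellation, which is lost with two branches.

Instead, take $X_1\to X_2$ and suppose that a rival reverses the edge. Locally, the conditional distribution functions of $X_1$ given $X_2$ then have the form

$$\Phi^e=G_1^e(t_1)+\dots+G_k^e(t_k),\qquad e=0,\dots,m,$$

where the rival's branches $t_l(x_1,x_2)$ are unknown. If $m\ge k$, some nonzero vector $n(x_1,x_2)$ is orthogonal to all $k$ vectors $\big((G_l^e)'(t_l)\big)_e$. Under any first-order perturbation $\delta$, the unknown terms $\delta t_l$ then drop out:

$$\sum_en_e\,\delta\Phi^e=\sum_{l,e}n_e\,(\delta G_l^e)(t_l).$$

Only functions of one variable remain free on the right. Assumption 1 implies that the rival must be able to follow every perturbation of the true noise densities. We show that it cannot follow both those of the cause and those of the effect.

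**Theorem 1.** *For all $d$ and $k$ there is an integer $N(d,k)$ with the following property. Let a $k$-to-one model on $d$ nodes satisfy Assumption 1 of order $N(d,k)$.*

*(a) If $m=k$, every $k$-to-one rival has the same graph.*

*(b) If $m=2$ and the model is folded, every folded rival has the same graph, whatever its number of critical points.*

The proof is in Appendices C.1–C.3.

> **Discussion.** The obstruction to a wrong graph is local. It applies wherever the rival has at most $m$ branches. A folded mechanism takes its extreme values at most twice, and analyticity makes every edge visible at those values. This is why the count in (b) does not grow with the number of folds.

### 3.2 Mechanisms and counterfactuals

In $X_2:=X_1+S^2$, only the law of $S^2$ could be learned. The next assumption excludes such redundancy by requiring the folds to move with the parents.

**Assumption 2 (No redundant noise).** If $\mathrm{PA}_i\neq\emptyset$, there is no $s$ with $\partial_sF_i(\cdot,s)\equiv0$.

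**Theorem 2.** *In the setting of Theorem 1(b), let the model and a folded rival both satisfy Assumption 2. Then for each non-root node $i$ there is an analytic diffeomorphism $h_i$ of $\mathbb R$ such that*

$$F_i(z,s)=\tilde F_i(z,h_i(s))\quad\text{for all }z,s,$$

*and $\tilde S_i$ has the law of $h_i(S_i)$ in every environment.*

**Corollary 1.** *Under the same hypotheses, in each environment the two models give the same joint law to $\mathbf X$ and its potential outcomes under any finite collection of hard interventions.*

The proofs are in Appendix C.4. Counterfactuals are now random even when all of $\mathbf x$ is observed. Abduction gives the branch $u$ a weight proportional to $q_i^e(u)|\partial_iu|$, and Theorem 2 identifies both the branches and these weights.

### 3.3 The numbers of environments are optimal

**Theorem 3.** *Let $d=2$, $X_1:=S_1$, and $q_i^e\propto\bar q_i\exp(\theta_i^e)$ with $\theta_i^e\in H$.*

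*(a) Let $m<k$ and $X_2:=X_1+S_2$, with $\bar q_1,\bar q_2$ standard normal. For every $\theta$ there is a $k$-to-one rival with graph $X_2\to X_1$.*

*(b) Let $m=1$ and $X_2:=X_1-(S_2-\sin X_1)^2$, with $\bar q_1$ standard Cauchy and $\bar q_2$ standard normal. This model is folded and satisfies Assumption 2. For all $\theta$ in a nonempty open set, it has two folded rivals satisfying Assumption 2. One has graph $X_2\to X_1$. The other has the true graph but violates the conclusion of Theorem 2.*

The proof is in Appendix C.5. A nonempty open set meets every residual set, so these failures occur even under Assumption 1 of every order. Adding isolated nodes extends them to any $d\ge2$.

## 4 Conclusion

The invariance principle identifies causal structure without recovering the noise. With hidden switches, each additional regime costs one environment. With folds, two auxiliary environments are necessary and sufficient, and they also determine the counterfactual distributions.

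## A Limitations

These are population results, and we propose no estimator. Theorems 1(b) and 2 use extreme values and analytic continuation, so estimation based on their proofs may be unstable.

The order $N(d,k)$ comes from a compactness argument and is not explicit. Our genericity statements do not cover small parametric families such as Gaussian noise. For this reason, and because we assume analyticity, our theorems do not formally contain those of Montagna and Locatello. Hidden confounding is excluded throughout.

## B Related works

**Causal discovery from multiple environments.** The closest work is Montagna and Locatello (2026), from which we take the setting and the strategy of removing sinks one at a time. That paper assumes invertibility, as do Monti et al. (2019), Jalaldoust et al. (2025) and Montagna (2025). Perry et al. (2022) and Guo et al. (2023) need no functional model, but rely on changes that are sparse or independent across many environments. We know of no earlier sharp count of environments for non-invertible mechanisms.

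**Counterfactuals.** With a known graph, monotone mechanisms are identified from one distribution (Matzkin, 2003; Nasr-Esfahany et al., 2023). Tan et al. (2026) relax global monotonicity but keep each mechanism invertible. Melnychuk et al. (2023) show that without monotonicity, counterfactual bounds from observational data are in general uninformative.

**Techniques.** Lemma 3 adapts Abel's elimination method for functional equations (see Pereira and Pirio, 2015). Gyotoku (2026) applies the related geometry of webs to invertible maps that preserve independence. Studying algebraic independence through field derivations is classical, as in Ax (1971). Kivva et al. (2022) identify latent variable models by starting from a region on which the decoder is injective. Our use of extreme values is in the same spirit.

## C Proof of theoretical results

### C.1 Branches

**Lemma 1.** *Consider a $k$-to-one model.*

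1. *Each $\nu_i$ is lower semicontinuous, at most $k$, and locally constant on a dense open set. On that set all solutions of $F_i(z,s)=y$ are simple, and they are locally analytic in $(z,y)$.*
2. *$\mathbf X$ has a density that is positive exactly on $O$, continuous on $D$, and given by (1) near regular points.*
3. *If the model is folded and $Z$ is a nonempty open set of parent values, then $1\le\nu_i\le2$ on a nonempty open subset of $Z\times\mathbb R$.*

*Proof.* (1) Simple solutions persist and vary analytically, by the implicit function theorem. Hence $\nu_i$ is lower semicontinuous, and the bound $k$ extends from a dense set to all points. On any nonempty open set, $\nu_i$ attains its maximum on an open subset. This gives local constancy on a dense open set.

The analytic function $\partial_sF_i$ vanishes identically on no component of its domain, so its zero set is null and nowhere dense. A non-simple solution is therefore a limit of simple solutions at nearby points. These are additional to the persisting ones, which is impossible where $\nu_i$ is locally constant.

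(2) For almost every $z$, the critical set of $F_i(z,\cdot)$ is null. By change of variables, $F_i(z,S_i)$ then has density $\sum q_i^e(s)/|\partial_sF_i(z,s)|$, summed over the simple solutions. Multiply these densities along a causal order.

(3) For $z$ as in Definition 1, $F_i(z,\cdot)$ is strictly monotone on each side of a compact interval. So it takes every value of large modulus at most twice. The closed sets

$$Z_M=\{z:\nu_i(z,y)\le2\text{ whenever }|y|>M\},\qquad M\in\mathbb N,$$

thus cover a dense open set. By Baire's theorem, some $Z_M$ contains a nonempty open $Z'\subseteq Z$. Choose $z\in Z'$ and $s$ with $|F_i(z,s)|>M$ and $\partial_sF_i(z,s)\ne0$. A neighbourhood of $(z,F_i(z,s))$ has the required property. ∎

### C.2 Two local obstructions

We work with Taylor series. Let $K_0\subseteq K$ be fields of characteristic zero, let $R=K[[x_1,\dots,x_d]]$, and let $L$ be the fraction field of $R$. Fix a node $a$ and put $L_a=\{f\in L:\partial_af=0\}$.

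A *configuration* consists of the following data, where $e$ ranges over $0,\dots,m$.

- For each node $i$, a finite nonempty indexed family $B_i$ of series $u\in K_0[[x]]$ with $u(0)=0$ and $\partial_iu(0)\ne0$.
- Series $g_u^e\in K[[\sigma]]$ such that each $p_i^e=\sum_{u\in B_i}g_u^e(u)\,\partial_iu$ has nonzero constant term.
- A family $\tilde B$ of **at most $m$** series $t\in R$ with $t(0)=0$ and $\partial_at(0)\ne0$.
- Series $G_t^e\in K[[\sigma]]$. We write $\Phi^e=\sum_{t\in\tilde B}G_t^e(t)$.

For $N\le\infty$, the configuration is *$N$-free* if the coefficients of degree at most $N$ of all the $g_u^e$ are algebraically independent over $K_0$.

The next two propositions concern $N$-free configurations, where $N$ is finite and large enough in terms of $d$, $m$ and the sizes $|B_i|$.

**Proposition 1 (Branches must match).** *If $\partial_a\Phi^e=p_a^e$ for all $e$, then for each $v\in B_a$ some $t\in\tilde B$ satisfies $(dt\wedge dv)(0)=0$.*

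**Proposition 2 (A parent cannot be a sink).** *Let $v\in B_a$ and $w\in B_j$ with $j\ne a$. Suppose $\partial_aw(0)\ne0$ and $(dv\wedge dw)(0)\ne0$. Then there are no $\mu^0,\dots,\mu^m\in R\cap L_a$ such that*

$$\mu^e\,\partial_a\Phi^e=\prod_ip_i^e\qquad\text{for all }e. \tag{2}$$

We first prove both for $N=\infty$, and pass to finite $N$ at the end of the subsection.

A derivation $\delta$ of $K$ acts on series coefficient by coefficient, and hence on $L$. It commutes with each $\partial_i$. For $t(0)=0$ it satisfies

$$\delta\big(G(t)\big)=(\delta G)(t)+G'(t)\,\delta t. \tag{3}$$

**Lemma 2 (Perturbation).** *In an $\infty$-free configuration, fix a branch $u$, an environment $e$ and $\phi\in K[\sigma]$. There is a derivation $\delta$ of $K$ that vanishes on $K_0$, has $\delta g_u^e=\phi$, and kills all the other series $g_{u'}^{e'}$.*

*Proof.* Extend the coefficients of these series to a transcendence basis of $K/K_0$. In characteristic zero, a $K_0$-derivation can take arbitrary values on a transcendence basis. ∎

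Since $|\tilde B|<m+1$, there is a nonzero $n\in R^{m+1}$ with $\sum_en_e\,(G_t^e)'(t)=0$ for all $t\in\tilde B$. By (3), every derivation $\delta$ satisfies

$$\sum_en_e\,\delta\Phi^e\ \in\ \sum_{t\in\tilde B}\sum_en_e\,K[[t]]. \tag{4}$$

Now let $v\in R$ have $v(0)=0$ and $\partial_av(0)\ne0$. With $y=x_{-a}$, we have $R=K[[v,y]]$. Write $\partial_v=(\partial_av)^{-1}\partial_a$ and $\partial_y^\alpha$ for derivatives in these coordinates. Let $I:R\to R$ be integration in $v$ from $0$. It commutes with $\partial_y^\alpha$.

Call a subset of $L$ *$v$-negligible* if it lies in a finite sum $\beta_1C_1+\dots+\beta_rC_r$, where $\beta_l\in L$ and each $C_l$ is one of these fields:

- $L_a$;
- $K((t))$, for some $t\in R$ with $t(0)=0$, $dt(0)\ne0$ and $dt\wedge dv\ne0$.

By the product and chain rules, linear differential operators with coefficients in $L$ send negligible sets to negligible sets.

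**Lemma 3 (Elimination).** *Let $\kappa\ge0$, $b_r,a_l\in L$ and $c_l\in R$, with $b_\kappa\ne0$. The set of all*

$$\sum_{r=0}^\kappa b_r\,\phi^{(r)}(v)+\sum_{l=1}^Aa_l\,I\big(c_l\,\phi(v)\big),\qquad\phi\in K[\sigma], \tag{5}$$

*is not $v$-negligible.*

*Proof.* Suppose it is. If $a_A\ne0$, apply $\partial_v\circ a_A^{-1}$. The result has the form (5), with one integral fewer and with leading term $(b_\kappa/a_A)\phi^{(\kappa+1)}(v)$. So we may assume $A=0$.

Let the set lie in $\sum_l\beta_lC_l$, with all $\beta_l\ne0$. Some vector field $\xi$ kills $C_1$ and has $\xi v\ne0$. For $L_a$, take $\xi=\partial_a$. For $K((t))$, take $\xi=(\partial_jt)\partial_i-(\partial_it)\partial_j$ with suitable $i,j$.

Apply $\xi\circ\beta_1^{-1}$. This lowers the number of summands with field $C_1$ and introduces no new field. It also raises $\kappa$ by one and multiplies the leading coefficient by $\xi v/\beta_1\ne0$. Repeat until $C_1$ has disappeared, and then treat each remaining field in turn.

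We arrive at an identity $\sum_rb_r'\,\phi^{(r)}(v)=0$, valid for all $\phi$, with nonzero leading coefficient. Taking $\phi=1,\sigma,\sigma^2,\dots$ shows that every $b'_r$ is zero, a contradiction. ∎

*Proof of Proposition 1 for $N=\infty$.* Suppose $dt\wedge dv\ne0$ for all $t\in\tilde B$. Choose $e$ with $n_e\ne0$, and take $\delta$ from Lemma 2 with $\delta g_v^e=\phi$. Then $\partial_v\delta\Phi^{e'}=\mathbf 1_{e'=e}\,\phi(v)$, so

$$\delta\Phi^{e'}-\mathbf 1_{e'=e}\,I(\phi(v))\in L_a.$$

By (4), the elements $n_eI(\phi(v))$ form a $v$-negligible set. Applying $\partial_v\circ n_e^{-1}$, so do the elements $\phi(v)$. This contradicts Lemma 3. ∎

*Proof of Proposition 2 for $N=\infty$.* Assume (2). Then each $\mu^e$ is a unit of $R$, and so is

$$c^e=\frac1{\mu^e}\prod_{i\ne a}p_i^e.$$

Put $C=K((v))$.

*Step 1: perturbing the parent shows that $c^0,\dots,c^m$ are algebraically dependent over $C$.*

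Fix $e$, and take $\delta$ with $\delta g_v^e=\phi$. Applying $\delta$ to (2) gives

$$\partial_v\,\delta(\mu^{e'}\Phi^{e'})=\mathbf 1_{e'=e}\,\mu^ec^e\phi(v).$$

Since $\mu^{e'}$ and $\delta\mu^{e'}$ lie in $L_a$, it follows that

$$\delta\Phi^{e'}-\mathbf 1_{e'=e}\,I\big(c^e\phi(v)\big)\in L_a+\Phi^{e'}L_a.$$

Insert this in (4). Any $t$ with $dt\wedge dv=0$ lies in $K[[v]]$, and the other $t$ contribute negligible terms. So there is a $v$-negligible set $T$, independent of $\phi$, such that

$$n_e\,I\big(c^e\phi(v)\big)\in V+T,\qquad V:=\sum_{e'}C\,n_{e'}. \tag{6}$$

We claim that $n_ec^e\in V$. Suppose not. Put $f_0=n_ec^e$, and choose a $C$-basis $f_1,\dots,f_r$ of $V$ among the $n_{e'}$.

The series $f_0,\dots,f_r\in C[[y]]$ are linearly independent over $C$. Hence the matrix $(\partial_y^\alpha f_l)_{\alpha,l}$ has rank $r+1$ at $y=0$, and therefore also over $L$. So some operator $\mathcal D$, a finite $L$-linear combination of the $\partial_y^\alpha$, satisfies

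$$\mathcal Df_0=1,\qquad\mathcal Df_1=\dots=\mathcal Df_r=0.$$

It is $C$-linear, so it kills $V$.

Write $\mathcal D\circ n_e=\sum_\alpha a_\alpha\partial_y^\alpha$ and $c_\alpha=\partial_y^\alpha c^e$. Then $\sum_\alpha a_\alpha c_\alpha=\mathcal Df_0=1$. Applying $\partial_v\mathcal D$ to (6) shows that the elements

$$\phi(v)+\sum_\alpha(\partial_va_\alpha)\,I\big(c_\alpha\phi(v)\big)$$

form a $v$-negligible set. This contradicts Lemma 3 and proves the claim.

The claim holds for every $e$. Thus $\operatorname{diag}(c^0,\dots,c^m)\,n=Wn$ for some matrix $W$ over $C$. Since $n\ne0$,

$$\det\big(\operatorname{diag}(c^0,\dots,c^m)-W\big)=0.$$

This polynomial relation is nontrivial, because the coefficient of $c^0\cdots c^m$ is $1$.

*Step 2: perturbing the child rules out such a relation.*

Let $\Pi=\sum_\gamma\Pi_\gamma Z^\gamma$ be a nonzero polynomial over $C$ of least total degree with $\Pi(c)=0$. Put $\lambda_e=c^e\,(\partial\Pi/\partial Z_e)(c)$. By minimality of the degree, $\lambda_e\ne0$ for some $e$.

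Take $\delta$ with $\delta g_w^e=\phi$. Since $\delta v=0$, the derivation $\delta$ preserves $C$. Moreover,

$$\frac{\delta c^{e'}}{c^{e'}}=\mathbf 1_{e'=e}\,\frac{\partial_jw}{p_j^e}\,\phi(w)-\frac{\delta\mu^{e'}}{\mu^{e'}}.$$

Applying $\delta$ to $\Pi(c)=0$ therefore gives

$$\lambda_e\,\frac{\partial_jw}{p_j^e}\,\phi(w)\ \in\ \sum_{\gamma:\,\Pi_\gamma\neq0}c^\gamma\,C+\sum_{e'}\lambda_{e'}L_a.$$

The right side does not depend on $\phi$. It is $w$-negligible, because $\partial_aw(0)\ne0$ and $dv\wedge dw\ne0$. This contradicts Lemma 3, applied with $w$ in place of $v$. ∎

*Passage to finite $N$.* Fix $d$, $m$, the sizes of the families, and the distinguished nodes and branches. Use the first-order language of fields, with a predicate for $K_0$ and a constant for each coefficient of each series, including the $\mu^e$.

Being a counterexample to either proposition is expressed by a set of sentences. Indeed, each coefficient of a series identity is a polynomial equation in finitely many constants, and each nonvanishing condition concerns only values at $0$. Being $\infty$-free is also expressed by a set of sentences, each of which follows from $N$-freeness for some finite $N$.

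If $N$-free counterexamples existed for all finite $N$, the compactness theorem would give an $\infty$-free counterexample over some field of characteristic zero. We have just excluded this. Taking the maximum over the finitely many choices of indices and of $|\tilde B|$ completes both proofs. ∎

### C.3 Proof of Theorem 1

Choose $N=N(d,k)$ so that Propositions 1 and 2 hold for at most $d$ nodes, at most $k$ branches per node, and $m\in\{2,k\}$. We use induction on the number of nodes. The case of one node is trivial.

The densities of the model and the rival agree on $D\cap\tilde D$, by continuity. Hence $O$ and $\tilde O$ coincide within that dense open set.

Let $a$ be a sink of the rival. A *test point* is an $N$-free point that is regular for the rival and at which the rival has at most $m$ branches at node $a$.

Taylor expansion at a test point gives an $N$-free configuration over $K=\mathbb R$, as follows. Centre all branches at their values at the point. Let $g_u^e$ be the expansion of $\operatorname{sign}(\partial_iu)\,q_i^e$ at the value of $u$. Let $G_t^e$ be a primitive of the corresponding expansion for the rival. Then $\partial_a\Phi^e=\tilde p_a^e$.

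**Claim.** *For each true edge $b\to j$, there is a test point at which some $w\in B_j$ has $\partial_bw\ne0$.*

We have $\partial_bw=-\partial_bF_j/\partial_sF_j$, and causal minimality gives $\partial_bF_j\not\equiv0$.

In case (a), consider the points of $O$ that admit a simple solution at node $j$ with $\partial_bF_j\ne0$. They form an open set. This set has positive probability, because $(\mathbf X_{\mathrm{PA}_j},S_j)$ has a density and gives positive mass to every component of the domain of $F_j$. It therefore contains an $N$-free point of $\tilde D$. Since $m=k$, this is a test point.

In case (b), the constraints defining $\tilde O$ at nodes other than $a$ do not involve $x_a$. So Lemma 1(3) gives a nonempty open subset of $\tilde O$ on which $\tilde\nu_a\le2$. Shrink it to a ball $U\subseteq D\cap\tilde D$ on which all branches are defined, and take any $w\in B_j$.

The map $\mathbf x\mapsto(\mathbf x_{\mathrm{PA}_j},w)$ is open, and the domain of $F_j$ is connected. By analyticity, $\partial_bw$ does not vanish identically on $U$. Assumption 1 now supplies the test point. This proves the claim.

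**The node $a$ is a true sink.** Suppose $a\to j$ is a true edge. Take the test point and the branch $w$ from the claim, and take any $v\in B_a$. Acyclicity gives $\partial_jv=0$, so $dv\wedge dw\ne0$ at the point. Equation (2) holds with $\mu^e=\prod_{i\ne a}\tilde p_i^e$, which does not depend on $x_a$. This contradicts Proposition 2.

**Its parents agree.** Since $a$ is a sink of both graphs, deleting it leaves two models with the same laws. Consequently $p_a^e=\tilde p_a^e$ near each test point.

Let $b\in\mathrm{PA}_a$. By the claim, some $v\in B_a$ has $\partial_bv\ne0$ at a test point. Proposition 1 gives a rival branch $t$ whose differential there is a nonzero multiple of $dv$. So $\partial_bt\ne0$, and $b\in\widetilde{\mathrm{PA}}_a$. Thus $\mathrm{PA}_a\subseteq\widetilde{\mathrm{PA}}_a$.

In every environment, $X_a$ is independent of the remaining variables given $\mathbf X_{\mathrm{PA}_a}$. An additional rival parent would therefore violate causal minimality. Hence the parent sets are equal.

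**Induction.** The projection of $O$ is dense in the corresponding set of the reduced model, because $F_a(z,\cdot)$ is nonconstant for a dense set of $z$. Also, $N$-free points project to $N$-free points. So the reduced model satisfies Assumption 1, and the induction hypothesis applies. ∎

### C.4 Proof of Theorem 2 and Corollary 1

**Lemma 4 (Continuation).** *Let $F,\tilde F$ be folded mechanisms satisfying Assumption 2. Let $h$ be analytic on an open interval, with $F(z,s)=\tilde F(z,h(s))$ for all $z$. Then $h$ extends to an analytic diffeomorphism of $\mathbb R$ satisfying the same identity. If $\tilde F=F$, then $h$ is the identity map.*

*Proof.* Fix $z_0$ at which both mechanisms are proper and finite-to-one. Extend $h$ analytically to a maximal interval. The identity persists there.

Suppose this interval has a finite endpoint $b$. As $s\to b$, properness keeps $h(s)$ bounded. Its cluster set is connected and lies in a finite fibre of $\tilde F(z_0,\cdot)$, so $h(s)$ tends to a limit $t_0$. Choose $z_1$ with $\partial_t\tilde F(z_1,t_0)\ne0$. The local inverse of $\tilde F(z_1,\cdot)$, composed with $F(z_1,\cdot)$, extends $h$ past $b$. This contradicts maximality, so $h$ is defined on $\mathbb R$.

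Since $\partial_sF=h'\,\partial_t\tilde F$, Assumption 2 for $F$ gives $h'\ne0$ everywhere. Properness of $F(z_0,\cdot)$ makes $h$ proper. So $h$ is a diffeomorphism.

Now let $\tilde F=F$. A decreasing $h$ has a fixed point $s_0$, at which $(1-h'(s_0))\,\partial_sF(\cdot,s_0)\equiv0$. This violates Assumption 2. An increasing $h$ other than the identity has an infinite orbit, which would lie in a single finite fibre of $F(z_0,\cdot)$. ∎

*Proof of Theorem 2.* The graphs agree by Theorem 1. After deleting later nodes, we may assume that $i$ is a sink.

**The mechanism.** Take the ball $U$ from case (b) of the claim, with $a=i$, and fix $v\in B_i$. By Proposition 1, the finitely many closed sets $\{dt\wedge dv=0\}$ cover a dense subset of $U$. So one of them has an interior point.

Near that point, $t=h(v)$ with $h$ analytic. This means that $F_i(z,s)=\tilde F_i(z,h(s))$ on an open set, and hence for all $z$ by analyticity. Lemma 4 provides $h_i$.

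**The noise.** Reparametrize the rival's noise by $h_i$, so that $\tilde F_i=F_i$. On $U$ there are then one or two branches, and by Lemma 1(1) there are no other solutions. Writing $Q^e$ for the distribution function of $S_i$, we have on $U$

$$\mathbb P^e(X_i\le x_i\mid\mathbf x_{\mathrm{PA}_i})=\sum_{u\in B_i}\operatorname{sign}(\partial_iu)\,Q^e(u)+\text{constant}.$$

The same formula holds for the rival. Put $\Delta=q_i^e-\tilde q_i^e$. Subtracting and differentiating gives

$$\sum_{u\in B_i}\operatorname{sign}(\partial_iu)\,\Delta(u)\,du=0.$$

Suppose $\Delta\not\equiv0$, so that its zeros are isolated. With one branch this is already a contradiction. With two branches it forces $du_1\wedge du_2=0$, so that locally $u_2=h(u_1)$ and $F_i(z,s)=F_i(z,h(s))$. Lemma 4 then gives $u_2=u_1$, again a contradiction. Hence $q_i^e=\tilde q_i^e$. ∎

*Proof of Corollary 1.* Form the vector with entries $X_i$ at the roots and $h_i(S_i)$ at the other nodes. Its entries are independent. By Theorem 2, it has the same law as the rival's vector of root values and non-root noises. By induction along a causal order, every potential outcome is the same function of this vector in both models. ∎

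### C.5 Proof of Theorem 3

In both parts $X_1$ and $X_2$ are dependent, so all the models below are causally minimal.

*Proof of (a).* Let $\pi^e(x\mid y)$ be the density of $X_1$ given $X_2=y$. The joint density $q_1^e(x)q_2^e(y-x)$ extends holomorphically in $y$ to a strip, with a Gaussian bound in $x$. Hence the density of $X_2$, the functions $\pi^e$, and their distribution functions are analytic.

The $\theta_i^e$ are bounded, so the ratios $\pi^e/\pi^{e'}$ are uniformly bounded. Choose $\varepsilon>0$ with $\pi^l>\varepsilon\sum_e\pi^e$ for all $l$, and define

$$\rho_l=\big(1+(m+1)\varepsilon\big)\pi^l-\varepsilon\sum_e\pi^e,\qquad l=0,\dots,m.$$

These are positive conditional densities with $\sum_l\rho_l=\sum_e\pi^e$. Therefore

$$\pi^e=\sum_l\omega_l^e\,\rho_l,\qquad\omega_l^e=\frac{\mathbf 1_{l=e}+\varepsilon}{1+(m+1)\varepsilon}.$$

Make $X_2$ a root. Give $\tilde S_1$ the density $\omega_l^e$ on $(l,l+1)$. For $s$ in that interval, let $\tilde F_1(y,s)$ be the $(s-l)$-quantile of $\rho_l(\cdot\mid y)$. This is an analytic rival that is $(m+1)$-to-one, and $m+1\le k$. ∎

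For (b), we show that a single fold can reproduce two environments.

**Lemma 5.** *Let $\pi^0,\pi^1$ be positive analytic functions of $(z,r)\in\mathbb R^2$, even in $r$, with $\int_0^\infty\pi^e\,dr=1$. Put $\Psi^e=\int_0^r\pi^e$ and $\Lambda=\pi^1/\pi^0$. Suppose that*

$$|\Lambda(z,r)-\Lambda(z,0)|\le\tfrac14\Psi^0(z,r)\qquad\text{for all }z\text{ and all }r\ge0. \tag{7}$$

*Then there is an analytic function $\varrho$ on $\mathbb R\times(0,1)$ with two properties.*

- *Each $\varrho(z,\cdot)$ is a diffeomorphism onto $\mathbb R$ that vanishes at $\Lambda(z,0)/2$.*
- *If $T$ has distribution function $t^{e+1}$ on $(0,1)$, then $|\varrho(z,T)|$ has density $\pi^e(z,\cdot)$ on $(0,\infty)$.*

*Proof.* The ratio $\bar\Lambda=\Psi^1/\Psi^0$ is analytic, even in $r$, and equal to $\Lambda(z,0)$ at $r=0$. It is an average of $\Lambda$ over $[0,|r|]$, so (7) gives $|\Lambda-\bar\Lambda|\le\frac12|\Psi^0|$.

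Put $\tau=\frac12(\Psi^0+\bar\Lambda)$. Then

$$\partial_r\tau=\frac{\pi^0}2\Big(1+\frac{\Lambda-\bar\Lambda}{\Psi^0}\Big)\ge\frac{\pi^0}4,$$

where the bound at $r=0$ follows by continuity. Also, $\tau\to0$ as $r\to-\infty$ and $\tau\to1$ as $r\to+\infty$. Let $\varrho(z,\cdot)$ be the inverse of $\tau(z,\cdot)$.

By parity,

$$\tau(z,r)-\tau(z,-r)=\Psi^0,\qquad\tau(z,r)^2-\tau(z,-r)^2=\Psi^0\bar\Lambda=\Psi^1.$$

For $r\ge0$, the left sides are the probabilities of $|\varrho(z,T)|\le r$ for $e=0$ and $e=1$. ∎

*Proof of (b).* Put $\zeta=S_2-\sin X_1$, so that $X_1-X_2=\zeta^2$. We condition first on $Z=X_2$ and then on $Z=X_1$. The joint density of $(Z,\zeta)$ is, respectively,

$$f^e(z,r)=q_1^e(z+r^2)\,q_2^e\big(r+\sin(z+r^2)\big)\qquad\text{or}\qquad f^e(z,r)=q_1^e(z)\,q_2^e(r+\sin z).$$

Both extend holomorphically to $|\operatorname{Im}z|<\frac12$, with a Gaussian bound in $r$. So the density of $Z$ is positive and analytic. The same holds for the conditional density of $|\zeta|$,

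$$\pi^e(z,r)=\frac{f^e(z,r)+f^e(z,-r)}{\int f^e(z,r')\,dr'}.$$

**Verifying (7).** Let all $\|\theta_i^e\|<\varepsilon\le1$. The positive constants $c$ and $C$ below do not depend on $z$, $r$, $\theta$ or $\varepsilon$.

The ratio $(1+z^2)/(1+(z+r^2)^2)$ and its reciprocal are at most $2(1+r^4)$. Hence, in both cases, $(1+z^2)f^0$ is bounded below for $|r|\le1$, and bounded above by a fixed integrable function of $r$. This gives

$$\Psi^0(z,r)\ge c\min(r,1)\qquad(r\ge0).$$

Cauchy's estimate gives $|(\theta_i^e)'|\le\varepsilon$ on $\mathbb R$. So $\log(f^1/f^0)$ is uniformly bounded, and differs from its value at $r=0$ by at most $C\varepsilon\min(|r|,1)$. Up to a uniformly bounded factor depending only on $z$, $\Lambda$ is a weighted mean of $f^1/f^0$ at $r$ and $-r$. After enlarging $C$,

$$|\Lambda(z,r)-\Lambda(z,0)|\le C\varepsilon\min(|r|,1).$$

Thus (7) holds in both cases once $\varepsilon$ is small.

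**The rivals.** Lemma 5 gives two rivals, each with its own function $\varrho$:

$$X_1:=X_2+\varrho(X_2,T)^2\qquad\text{and}\qquad X_2:=X_1-\varrho(X_1,T)^2.$$

Write $T$ as the logistic function of a real noise. Both rivals are then folded, with a single critical point at $T=\Lambda(z,0)/2$. Each satisfies Assumption 2 exactly when its $\Lambda(\cdot,0)$ is nonconstant. This is an open condition on $\theta$.

For $Z=X_2$, let $\theta_1^1$ be a small positive multiple of $\tanh$, and let the other perturbations vanish. Then

$$\Lambda(z,0)=\frac{\exp\theta_1^1(z)}{\mathbb E^0\big[\exp\theta_1^1(X_1)\mid X_2=z\big]}.$$

Since $X_1>X_2$ almost surely, this is less than $1$ and tends to $1$ as $z\to\infty$. So the condition holds on a nonempty open subset of the $\varepsilon$-ball.

For $Z=X_1$, we have $\Lambda(z,0)=(q_2^1/q_2^0)(\sin z)$. This is nonconstant whenever $\theta_2^1-\theta_2^0$ is nonconstant, which is an open dense condition. Both conditions therefore hold together on a nonempty open set.

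The first rival reverses the edge. In the second, the likelihood ratio of the noise between the two environments is $2T$, which is not bounded away from zero. The true ratio $q_2^1/q_2^0$ is bounded away from zero. Hence no diffeomorphism carries the two true noise laws to those of the rival. ∎

## D On the genericity of sufficient variability

**Proposition 3.** *Fix $k$-to-one mechanisms and an integer $N$.*

1. *Let $M\ge2k(N+1)$ be even. Let $q_i^e\propto\exp(P_i^e)$ on $\mathcal S_i$, where the $P_i^e$ are polynomials of degree $M$ with negative leading coefficients. Then Assumption 1 of order $N$ holds for Lebesgue-almost all coefficients.*
2. *Let $q_i^e\propto\bar q_i\exp(\theta_i^e)$. Then Assumption 1 holds for all orders simultaneously on a residual subset of $H^{d(m+1)}$.*

*Proof.* Choose a countable dense set of regular points. This choice depends only on the mechanisms. At each such point, failure of $N$-freeness confines the vector of derivatives to a countable union of algebraic hypersurfaces.

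It suffices to show that the map from the parameters to this vector is a submersion. The preimage of each hypersurface is then null in case 1, and closed and nowhere dense in case 2.

Each density has its own parameters, so consider one density $q$ and its branch values $s_1,\dots,s_r$, with $r\le k$. Perturbing the exponent by $\eta$ changes $q$, to first order, by $q\,(\eta-\mathbb E_q\eta)$. Since $q>0$, we only need an $\eta$ with $\mathbb E_q\eta=0$ and with arbitrarily prescribed derivatives up to order $N$ at the $s_l$.

In case 1, use Hermite interpolation. Then subtract a multiple of $\prod_l(s-s_l)^{2N+2}$ to make the mean zero.

In case 2, it suffices that the functionals $\eta\mapsto\mathbb E_q\eta$ and $\eta\mapsto\eta^{(j)}(s_l)$ be linearly independent on $H$. A combination that vanishes on $H$ is a tempered distribution that kills $\cos\omega s$ and $\sin\omega s$ for all real $\omega$. Its Fourier transform is zero, so the distribution is zero. Since $q$ is a density and the other terms are supported at distinct points, all its coefficients vanish. Intersecting the residual sets over $N$ completes the proof. ∎
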